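# Coin Flips Beat Safra's Bound on Recurrent Words but Not on All Words, with Applications to POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Good-for-MDPs automata avoid determinisation by leaving their choices to a controller that observes the whole system. We study when these choices can be left to coin flips instead. We show that every Büchi automaton with $n$ states has a probabilistic parity automaton with $O(n^4 3^n)$ states that almost surely gives the right verdict on every ultimately recurrent word, and hence on almost every trace of every finite Markov chain. If the verdict must be almost surely right on all words, then $(n-2)!$ states can be necessary. For an LTL formula $\varphi$, the least number of states needed on ultimately recurrent words is the number of residuals of $\varphi$, up to a factor $2^{O(|\varphi|)}$. As a consequence, almost-sure and positive winning with finite memory in partially observable MDPs (POMDPs) are 2EXPTIME-complete for prefix-independent LTL, where determinisation gives 3EXPTIME. For strategies with unrestricted memory, we give a value-preserving product with $O(4^n)$ automaton states, in which the controller steers the automaton without observing it.

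## 1 Introduction

Planning for a temporal objective usually proceeds by translating the objective to an automaton and forming a product with the system. The expensive step is determinisation. A nondeterministic Büchi automaton (NBA) with $n$ states needs $2^{\Theta(n\log n)}$ states as a deterministic parity automaton in the worst case [Safra, 1988; Michel, 1988; Löding, 1999; Piterman, 2007]. For linear temporal logic (LTL) the blow-up is doubly exponential.

The logics LTLf+ and PPLTL+ [Aminof et al., 2025] follow the hierarchy of Manna and Pnueli [1990] and only require determinisation on finite words. De Giacomo et al. [2025] showed that, for Markov decision processes (MDPs), the resulting DFAs can be assembled into a Büchi automaton that is *good for MDPs* (GFM). GFM automata also exist for arbitrary NBAs, with $2^{O(n)}$ states [Courcoubetis and Yannakakis, 1995; Hahn et al., 2020]. Their nondeterminism is resolved by a controller that sees the states of both the MDP and the automaton. In a POMDP the controller sees neither, and exact algorithms return to deterministic automata [Chatterjee et al., 2015]. However, De Giacomo et al. note that the only choices in their automata are choices of a moment in time, which can be postponed at will. This suggests that the savings in probabilistic systems may not depend on observation at all.

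In this paper we confirm this, and show where the savings end. A word is *ultimately recurrent* if, in some suffix, every factor occurs infinitely often. A *sampler* for a language is a probabilistic parity automaton that almost surely gives the right verdict on each such word. Our results are the following.

- Every $n$-state NBA has a sampler with $O(n^43^n)$ states, and so has its complement (Theorem 4).
- Some $(n+2)$-state NBA has no probabilistic parity or Rabin automaton with fewer than $n!$ states that is almost surely right on all words (Theorem 9). A deterministic automaton that is right on all ultimately recurrent words is right on all words. So neither randomness nor recurrence gives the saving alone.
- An LTL formula $\varphi$ with $r$ residuals has a sampler with $r\cdot 2^{O(|\varphi|)}$ states, and none with fewer than $r$ (Theorem 5). The second exponential is therefore caused entirely by an automaton on finite words. This fails for deterministic and for GFM automata (Proposition 6).
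- For prefix-independent LTL, deciding whether a finite-memory strategy wins a POMDP almost surely, or with positive probability, is 2EXPTIME-complete (Theorem 8). The lower bound already holds under full observation.
- For unrestricted strategies, every $n$-state NBA has a parity automaton with $O(4^n)$ states that the controller can steer blindly, without loss of value (Theorem 10). This is a reduction only, since parity POMDPs are undecidable for unrestricted strategies.

Probabilistic ω-automata that accept every word with probability 0 or 1 were studied by Baier et al. [2012]. They reappear in work on stochastic resolvers [Henzinger et al., 2025], GFM state reduction [Weinhuber et al., 2026] and layered automata [Casares et al., 2026]. These automata are required to be right on all words, so Theorem 9 applies to them when they use parity or Rabin acceptance. The construction closest to ours is that of Weinhuber et al. [2026]. They obtain singly exponential GFM automata for $\mathsf{GF}\psi$, with $\psi$ co-safe, by restarting an automaton on finite words. We take the idea of restarts from them. To cover all ω-regular languages we must also deal with misleading evidence, which we do by ranking it. To our knowledge, neither a $2^{O(n)}$ translation of NBAs into samplers nor a factorial lower bound for randomised determinisation has been published.

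## 2 Preliminaries

Words over a finite alphabet $\Sigma$ are indexed from $0$, and $w[s..t)$ is the factor at positions $s,\dots,t-1$. An infinite word is *recurrent* if each of its prefixes occurs in it at least twice. Equivalently, each of its factors occurs infinitely often. It is *ultimately recurrent* if it has a recurrent suffix. Every *lasso* $uv^\omega$ is ultimately recurrent, and two ω-regular languages that contain the same lassos are equal.

The *residuals* of $L\subseteq\Sigma^\omega$ are the sets $u^{-1}L=\{x: ux\in L\}$ for $u\in\Sigma^*$. We write $\mathrm{res}(L)$ for their number, and call $L$ *prefix-independent* if $\mathrm{res}(L)=1$.

### 2.1 Temporal Logics

LTL formulas are built from propositions with $\neg,\wedge,\mathsf X,\mathsf U$, and $\mathsf F,\mathsf G$ are the usual abbreviations. We write $|\varphi|$ for the number of subformulas and identify $\varphi$ with its language. Every Boolean combination of formulas $\mathsf{GF}\psi$, with $\psi$ arbitrary, is prefix-independent.

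An LTLf+ (PPLTL+) formula is a Boolean combination of *leaves* $\exists\phi$, $\forall\phi$, $\forall\exists\phi$ and $\exists\forall\phi$, where $\phi$ is an LTLf (PPLTL) formula on finite traces. The leaves require $\phi$ of some, all, infinitely many and almost all non-empty prefixes, respectively. The DFA for $\phi$ is at most doubly exponential for LTLf and singly exponential for PPLTL [Aminof et al., 2025].

### 2.2 Markov Decision Processes

A POMDP $\mathcal M$ has finite sets of states and actions, an initial state, and transition probabilities $\mathsf P(s,a,s')$. Each state $s$ has a label $\mathrm{lab}(s)\in\Sigma$ and an observation. It is an MDP if the observation is the state itself. The *trace* of a path is its sequence of labels, which need not be observable.

A strategy maps the past observations and actions to a distribution over actions. It has *finite memory* if it is computed by a finite, possibly randomised, transducer. Such a strategy induces a finite Markov chain. A path of a finite Markov chain almost surely enters a bottom strongly connected component (BSCC) and traverses every finite path of that component infinitely often [Baier and Katoen, 2008]. Its trace is therefore almost surely ultimately recurrent.

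We use the following result of Chatterjee et al. [2016]. *Given a POMDP with a parity condition on its states, one can decide in exponential time whether some finite-memory strategy wins with probability one, and likewise with positive probability. If so, a strategy with exponential memory exists.*

### 2.3 Automata

An NBA $\mathcal A=(Q,\iota,\delta,F)$ accepts a word if some run visits $F$ infinitely often. We lift $\delta$ to sets of states and to words.

A *probabilistic parity automaton* (PPA) has a finite set of states, an initial state, a distribution over successors for each state and letter, and a priority in $\mathbb N$ for each state. A run is accepting if the largest priority that it sees infinitely often is even. A PPA *decides $L$ on $w$* if it accepts $w$ with probability $1$ when $w\in L$, and with probability $0$ when $w\notin L$.

A *leader* is a finite, complete, deterministic transition system $\mathcal D$ with an initial state. If $d_t$ is its state after $w[0..t)$, the *annotation* of $w$ is $\hat w=(d_0,w[0])(d_1,w[1])\cdots$. The following fact is of a standard kind and is proved in the appendix.

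**Lemma 1.** *If $w$ is ultimately recurrent, then so is $\hat w$.*

## 3 The Product Approach under Partial Observation

A PPA is a **sampler** for $L$ if it decides $L$ on every ultimately recurrent word. Adding $1$ to all priorities gives a sampler for the complement.

**Product POMDP.** For a PPA $\mathcal P$, the POMDP $\mathcal M\otimes\mathcal P$ has states $(s,z)$. On action $a$, the component $s$ moves as in $\mathcal M$, and independently $z$ moves as in $\mathcal P$ on the letter $\mathrm{lab}(s)$. The state $(s,z)$ has the observation of $s$ and the priority of $z$. Since $z$ is hidden, $\mathcal M$ and $\mathcal M\otimes\mathcal P$ have the same strategies.

**Theorem 2.** *Let $\mathcal P$ be a sampler for an ω-regular language $L$. Under every finite-memory strategy, the probability of the parity condition in $\mathcal M\otimes\mathcal P$ equals the probability of $L$ in $\mathcal M$.*

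*Proof.* Conditioned on the path of $\mathcal M$, the second component is a random run of $\mathcal P$ on the trace. The trace is almost surely ultimately recurrent. ∎

**Certifiers.** We obtain samplers from automata on finite words. Consider a leader $\mathcal D$ with states $D$, and a nondeterministic automaton $\mathcal N$ over $D\times\Sigma$ with states $N$, initial states $I$, and a priority in $\mathbb N$ for each state.

For $c\ge1$, a *$c$-certificate at position $s$* of $w$ is a run of $\mathcal N$ on a non-empty factor $\hat w[s..t)$ from $I$ to a state of priority $c$. Let $\mathrm{top}(w)$ be the largest $c$ that has certificates at infinitely many positions. We call $(\mathcal D,\mathcal N)$ a *certifier* for $L$ if, for every word $w$, the number $\mathrm{top}(w)$ exists and is even exactly when $w\in L$.

We turn a certifier into a PPA as follows.

1. The states are pairs $(d,y)$ with $d\in D$ and $y\in N\cup\{\bot\}$, and the initial state is $(d_0,\bot)$. The priority of $(d,y)$ is that of $y$, and $\bot$ has priority $0$.
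2. On a letter $a$, the component $d$ follows $\mathcal D$.
3. The next $y$ is drawn uniformly from the set consisting of $\bot$ and the $(d,a)$-successors of $y$. The successors of $\bot$ are those of the states in $I$.

**Theorem 3.** *If $(\mathcal D,\mathcal N)$ is a certifier for $L$, then this PPA is a sampler for $L$.*

*Proof.* Let $w$ be ultimately recurrent and $c=\mathrm{top}(w)$. Every available transition has probability at least $p=1/(|N|+1)$, so the run almost surely returns to $\bot$ infinitely often. A visit to a priority $c'\ge1$ yields a $c'$-certificate at the last position where the run was in $\bot$. Hence, almost surely, priorities above $c$ are seen finitely often.

By Lemma 1, $\hat w$ has a recurrent suffix. This suffix contains a factor $v$ that carries a $c$-certificate, so $v$ occurs infinitely often. Suppose it occurs at $s\ge 1$. Whatever has happened up to time $s-1$, the run is in $\bot$ at time $s$ and then follows the certificate with probability at least $p^{|v|+1}$. Applying this to infinitely many well-separated occurrences shows that $c$ is almost surely seen infinitely often. ∎

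**Example 1.** Let $L$ require infinitely many $a$'s and infinitely many $b$'s. Give priority $1$ to every letter and priority $2$ to every factor in $a\Sigma^*b$. On $\prod_j a\,c^j\,b\,c^j$, an attempt at a $2$-certificate survives a gap $c^j$ with probability $2^{-j}$. Almost surely only finitely many attempts succeed, and the word is wrongly rejected. So recurrence is needed in Theorem 3.

## 4 Temporal Objectives to Samplers

Both of our main constructions rank certificates in such a way that the best rank that recurs carries only correct evidence.

### 4.1 Construction for Büchi Automata

Let $\mathcal A=(Q,\iota,\delta,F)$ have $n$ states. The leader is the subset automaton, with $R_0=\{\iota\}$ and $R_{t+1}=\delta(R_t,w[t])$. The *run DAG* of $w$ has the vertices $(q,t)$ with $q\in R_t$ on level $t$, and edges given by the transitions on $w[t]$. All its vertices are reachable from $(\iota,0)$.

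A *cut* of an interval $[s,t]$ is a set of vertices on levels $s,\dots,t$ that meets every path from level $s$ to level $t$. For $0\le k\le n$ we use two kinds of certificates.

1. A *$k$-gate* at $s$ is an interval $[s,t]$, with $s<t$, that has a cut of size at most $k$. It has priority $2(n-k)+1$.
2. A *$k$-witness* at $s$ consists of $k+1$ consecutive $k$-gates $[s_0,s_1],\dots,[s_k,s_{k+1}]$ with $s_0=s$, and a path from level $s_0$ to level $s_{k+1}$ that is in $F$ on each of the levels $s_1,\dots,s_{k+1}$. It has priority $2(n-k)+2$.

To recognise a gate, $\mathcal N$ stores $k$, a set $S$ and a budget $b$, initially $S=Q$ and $b=k$. On the letter $(R,a)$ it guesses $X\subseteq S\cap R$ with $|X|\le b$, and moves to
$$S'=\delta((S\cap R)\setminus X,\,a),\qquad b'=b-|X|.$$
Thus $S'$ holds the vertices that can be reached from the first level while avoiding the guessed ones. The interval read is a $k$-gate exactly when some run ends with $|S|\le b$.

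To recognise a witness, $\mathcal N$ also stores the current state $q$ of the path, checking $q\in R$, and the number of completed gates. When a step ends with $|S'|\le b'$ and the path in $F$, it may complete a gate and reset $(S',b')$ to $(\delta(R,a),k)$.

**Theorem 4.** *Every NBA with $n$ states has a sampler with at most $(n+1)^4 3^n+2^n$ states and priorities at most $2n+2$.*

*Proof.* We first show that the construction is a certifier. Fix any word $w$.

*Tracks.* Let $\kappa(s,t)\le n$ be the least size of a cut of $[s,t]$. By Menger's theorem, this is the largest number of vertex-disjoint paths from level $s$ to level $t$. A cut of an interval is also a cut of every larger interval. Hence $\kappa(s)=\min_{t>s}\kappa(s,t)$ is non-decreasing in $s$, and there are $T$ and $r$ with $\kappa(s)=r$ for all $s\ge T$.

For every $t>T$ there are $r$ disjoint paths from level $T$ to level $t$. By König's lemma there are $r$ disjoint infinite paths starting on level $T$, which we call *tracks*. (This is the familiar argument for disjoint rays in infinite graphs; compare Halin [1965].) For all $s\ge T$ we obtain:

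- (a) $[s,t]$ is an $r$-gate for all sufficiently large $t$.
- (b) Every cut of $[s,t]$ meets all tracks. So there is no $k$-gate or $k$-witness at $s$ with $k<r$, and a cut of size at most $r$ contains only vertices of tracks.

It follows that $\mathrm{top}(w)=2(n-r)+2$ if there are $r$-witnesses at infinitely many positions, and $\mathrm{top}(w)=2(n-r)+1$ otherwise.

*Accepted words have witnesses.* Let $\rho$ be an accepting run and $s_0\ge T$. Using (a), choose each $s_{i+1}$ as a position where $\rho$ is in $F$, late enough for $[s_i,s_{i+1}]$ to be an $r$-gate. This gives an $r$-witness at $s_0$.

*Witnesses yield acceptance.* Consider an $r$-witness at a position $s\ge T$. Its path meets the cuts of its $r+1$ gates in vertices $v_0,\dots,v_r$, which lie on tracks by (b). There are only $r$ tracks, so $v_i$ and $v_j$ lie on the same track for some $i<j$. The part of the path from $v_i$ to $v_j$ includes level $s_{i+1}$, so it visits $F$. We call this part a *detour* of that track. It may be a single vertex.

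If there are $r$-witnesses at infinitely many positions, we can choose infinitely many of them on pairwise disjoint intervals. Some track then has infinitely many detours on disjoint intervals. Following that track and taking all these detours gives an infinite path that visits $F$ infinitely often. Its first vertex is reachable from $(\iota,0)$, so $w$ is accepted.

*Size.* Apply Theorem 3. Every reachable state other than the $2^n$ states $(R,\bot)$ satisfies $S\subseteq R$, which leaves $3^n$ pairs $(R,S)$. For each pair there are at most $(n+1)^2$ gate states and $(n+1)^2\,n(n+2)$ witness states, in total $(n+1)^4$. ∎

### 4.2 Construction for LTL

Let $\psi_1,\dots,\psi_m=\varphi$ be the subformulas of $\varphi$, each listed after its proper subformulas. A *type* assigns a truth value to each $\psi_j$, and $\tau_t(w)$ is the type that holds at position $t$ of $w$. For a letter $a$ and a type $\tau'$, let $\mathrm{pre}(a,\tau')$ be the unique type $\tau$ that agrees with $a$ on propositions, respects $\neg$ and $\wedge$, and satisfies
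$$\tau(\mathsf X\alpha)=\tau'(\alpha),\qquad \tau(\alpha\mathsf U\beta)=\tau(\beta)\vee\big(\tau(\alpha)\wedge\tau'(\alpha\mathsf U\beta)\big).$$
Then $\tau_t=\mathrm{pre}(w[t],\tau_{t+1})$. The set $\Theta$ of types that hold in some word is computable in time $2^{O(m)}$ by the tableau method [Vardi and Wolper, 1994].

**The leader.** Put $V_\epsilon=\{\tau\in\Theta:\tau(\varphi)=1\}$ and $V_{ua}=\{\tau\in\Theta:\mathrm{pre}(a,\tau)\in V_u\}$. By induction on $u$, we have $ux\models\varphi$ exactly when $\tau_0(x)\in V_u$. Every type in $\Theta$ is realised, so the sets $V_u$ correspond bijectively to the residuals. They form a leader with $\mathrm{res}(\varphi)$ states.

**The certificates.** A type $\tau$ *settles* $\alpha\mathsf U\beta$ if $\tau(\beta)=1$ or $\tau(\alpha)=0$. A certificate at $s$ consists of:

1. a vector $b\in\{0,1\}^m$, with $b_j=1$ whenever $\psi_j$ is not an until formula;
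2. types $\sigma_s,\dots,\sigma_e$ with $\sigma_t=\mathrm{pre}(w[t],\sigma_{t+1})$ for $s\le t<e$, such that $\sigma_t(\psi_j)=0$ for all $t$ whenever $b_j=0$;
3. checkpoints $s\le t_m<t_{m-1}<\dots<t_1<e$, such that $\sigma_{t_j}$ settles $\psi_j$ whenever $\psi_j$ is an until formula with $b_j=1$.

Read $b$ as a binary number with $b_1$ most significant. The certificate has priority $2b+2$ if $\sigma_s\in V_{w[0..s)}$, and $2b+1$ otherwise. The automaton $\mathcal N$ stores $b$, the current type, the number of checkpoints passed and the outcome of this test. It has $O(m4^m)$ states.

Guessing which subformulas recur is the idea behind the Master Theorem of Esparza et al. [2020]. Recovering adaptive answers as a lexicographic maximum goes back to Krentel [1988].

**Theorem 5.** *Every LTL formula $\varphi$ has a sampler with $\mathrm{res}(\varphi)\cdot O(|\varphi|\,4^{|\varphi|})$ states, computable in time polynomial in $\mathrm{res}(\varphi)$ and $2^{|\varphi|}$. Every sampler for an ω-regular language $L$ has at least $\mathrm{res}(L)$ states.*

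*Proof.* Fix a word $w$. Let $b^*_j=0$ if $\psi_j$ is an until formula that only finitely many $\tau_t$ settle, and $b^*_j=1$ otherwise. Choose $T$ such that no formula with $b^*_j=0$ is settled at any $t\ge T$. These formulas are then false from $T$ on. So the true types give a certificate with vector $b^*$ at every $s\ge T$.

Now take any certificate at a position $s\ge T$. We prove by induction on $j$:

> If $b_i=b^*_i$ for all $i<j$, then $b_j\le b^*_j$. If moreover $b_j=b_j^*$, then $\sigma_t(\psi_j)=\tau_t(\psi_j)$ for all $t\in[s,t_j]$.

By the induction hypothesis, $\sigma_t$ and $\tau_t$ agree on $\psi_1,\dots,\psi_{j-1}$ for $t\in[s,t_j+1]$. There are three cases.

- If $\psi_j$ is not an until formula, then $b_j=b_j^*=1$, and agreement follows from the definition of $\mathrm{pre}$.
- If $\psi_j=\alpha\mathsf U\beta$ and $b_j=1$, then $\sigma_{t_j}$ settles $\psi_j$, and hence so does $\tau_{t_j}$. As $t_j\ge T$, this gives $b_j^*=1$. At $t_j$ both types give $\psi_j$ the value of $\beta$. The equation for $\mathsf U$ propagates the agreement backwards to $s$.
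- If $b_j=0$, the inequality is trivial. If also $b_j^*=0$, both values are $0$ throughout.

Thus $b\le b^*$ as binary numbers, and $b=b^*$ implies $\sigma_s=\tau_s$. Moreover, $\tau_s\in V_{w[0..s)}$ exactly when $w\models\varphi$. So $\mathrm{top}(w)$ is $2b^*+2$ if $w\models\varphi$ and $2b^*+1$ otherwise, and Theorem 3 applies.

For the lower bound, suppose a sampler reaches the state $z$ with positive probability on both $u$ and $u'$. For every lasso $x$, the probability of accepting $x$ from $z$ is $1$ if $ux\in L$ and $0$ otherwise, and the same holds for $u'$. So $u^{-1}L$ and $u'^{-1}L$ contain the same lassos and are equal. ∎

NBAs can have exponentially many residuals, so the bound $2^{O(n)}$ of Theorem 4 is optimal up to the constant in the exponent. For prefix-independent LTL, Theorem 5 gives singly exponential samplers. No such bound holds for GFM automata, as an adaptation of the set-membership formulas of Kupferman and Vardi [2005] shows. The proof is in the appendix.

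**Proposition 6.** *There are prefix-independent LTL formulas of size $O(n)$ for which every GFM parity automaton has at least $2^{2^n}-1$ states. This includes GFM Büchi automata and deterministic parity automata.*

### 4.3 Boolean Combinations of Certifiers

Certifiers compose, which carries the size bounds of De Giacomo et al. [2025] over to samplers.

**Proposition 7.** *Let $(\mathcal D_i,\mathcal N_i)$ be a certifier for $L_i$ with priorities at most $p_i$, for $1\le i\le k$. Every Boolean combination of the $L_i$ has a certifier with leader $\prod_i\mathcal D_i$ and $O(\prod_ip_i\cdot\sum_i|N_i|)$ nondeterministic states. In particular, a formula $\Psi$ has a sampler with $2^{O(|\Psi|)}$ states if it is in PPLTL+, and with $2^{2^{O(|\Psi|)}}$ states if it is in LTLf+.*

*Proof.* Guess a tuple $(c_1,\dots,c_k)$. For $i=1,\dots,k$ in turn, skip any number of letters and then read a $c_i$-certificate of $\mathcal N_i$. Evaluate the Boolean combination with $L_i$ taken to be true when $c_i$ is even. End with priority $2\sum_ic_i$ if the result is true, and $2\sum_ic_i+1$ otherwise.

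A tuple is certified at infinitely many positions exactly when each of its entries is. Among these tuples, the tuple of the values $\mathrm{top}_i(w)$ is the unique one with the largest sum. This proves the first claim.

For a leaf $\forall\exists\phi$, use the DFA of $\phi$ as the leader. A certificate is a single letter $(d,a)$, with priority $2$ if $d$ is final and $1$ otherwise. For $\exists\phi$, first make the final states absorbing, taking a DFA that rejects the empty word. The other two kinds of leaves are negations of these. ∎

### 4.4 Returning the Strategy

Given a POMDP $\mathcal M$ and an objective, we build a sampler $\mathcal P$ and apply the algorithm of Chatterjee et al. [2016] to $\mathcal M\otimes\mathcal P$. By Theorem 2, a finite-memory strategy that wins the product can be used in $\mathcal M$ unchanged.

**Theorem 8.** *Consider the problem of whether some finite-memory strategy of a POMDP $\mathcal M$ satisfies an objective almost surely, or with positive probability.*

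1. *For an $n$-state NBA or its complement, it is decidable in time $2^{\mathrm{poly}(|\mathcal M|,\,2^n)}$.*
2. *For an LTL formula $\varphi$, it is decidable in time $2^{\mathrm{poly}(|\mathcal M|,\,\mathrm{res}(\varphi),\,2^{|\varphi|})}$.*
3. *For prefix-independent LTL formulas it is 2EXPTIME-complete. Hardness holds already for MDPs and formulas of the form $\mathsf{FG}\psi$.*

The upper bounds follow from Theorems 2, 4 and 5 and the result quoted in Section 2.2. Hardness is proved in the appendix. By Proposition 6, using a deterministic parity automaton in item 3 can make the product doubly exponential, and the resulting time bound is triply exponential.

## 5 Beyond Recurrent Words

A strategy with unbounded memory can produce traces that are not ultimately recurrent. Indeed, when the controller chooses the letters, every word is the trace of some strategy. So Theorem 2 extends to all strategies only if the PPA decides $L$ on every word. We show that this brings back the factorial blow-up, and then that a limited form of control removes it again.

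### 5.1 A Lower Bound for All Words

We use the automaton of Michel [1988]. Its alphabet is $\{1,\dots,n,\#\}$, its states are $\iota,0,1,\dots,n$, and only $0$ is accepting. For each $i\in\{1,\dots,n\}$ it has the transitions $\iota\to i$ and $i\to i$ on every letter, and $i\to0$ and $0\to i$ on the letter $i$. Call its language $L_n$.

The *block* of an edge $(i,j)$, with $i\neq j$, is the word $ij\#$. On a sequence of blocks, an infinite run visits $0$ only in the middle of a block $ij\#$, moving from $i$ to $j$. Hence such a word is in $L_n$ exactly when the edges that occur infinitely often contain a cycle.

**Theorem 9.** *Every probabilistic parity or Rabin automaton that decides $L_n$ on all words has at least $n!$ states.*

*Proof.* Call a set of states *rejecting* if the runs that visit exactly these states infinitely often are rejecting. We only use that a union of rejecting sets is rejecting, which holds for parity and Rabin conditions.

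Let $Z$ be the set of states reached with positive probability by finite sequences of blocks. For an acyclic set $E$ of edges, an *$E$-class* is a minimal non-empty subset of $Z$ that is closed under reading blocks of $E$. Distinct $E$-classes are disjoint. Every non-empty set that is closed under $E$ contains an $E$-class, and it contains every $E$-class that it meets. Let $c(E)$ be the number of $E$-classes, so that $c(\emptyset)=|Z|$.

For $E\ne\emptyset$, the *footprint* of an $E$-class is the set of all states that can be visited while reading a block of $E$ from a state of the class.

*Step 1: footprints are rejecting.* Read a sequence of blocks that reaches the class with positive probability, and then independent uniform blocks of $E$. The word is surely outside $L_n$, so by Fubini's theorem the run is almost surely rejecting. With positive probability, the set of states that it visits infinitely often is the footprint.

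*Step 2: a counting inequality.* Let $e=(i,j)$ and $\bar e=(j,i)$, and suppose that $E_0=E\cup\{e\}$ and $E_1=E\cup\{\bar e\}$ are both acyclic. We claim that
$$c(E)\ge c(E_0)+c(E_1).\tag{1}$$

Form a bipartite multigraph with one node for each $E_0$-class and one for each $E_1$-class. An $E$-class contained in a node on each side is a *link* between these two nodes. An $E$-class contained in a node on only one side is a *stub* of that node. A connected component with $v$ nodes has at least $v-1$ links. So (1) follows once we show that every component has a stub.

Suppose a component $K$, with $v$ nodes, has none. Let $Y$ be the union of its links, which is non-empty because every node contains an $E$-class. Let $W$ be the union of the footprints of its nodes. By Step 1, $W$ is rejecting.

We build a random word, independently of the coin flips of the automaton. It starts with a fixed sequence of blocks that reaches $Y$ with positive probability, and we condition on this event. It continues in rounds $h=1,2,\dots$, each with two phases.

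1. Choose one of $E_0,E_1$ and a length in $\{0,\dots,2|Z|\}$ uniformly. Read that many independent uniform blocks of the chosen set.
2. Read $\ell_h$ independent uniform blocks of $E$. Here $\ell_h$ is so large that, from every state of $Z$, they lead into an $E$-class with probability at least $1-2^{-h-1}$. If $E=\emptyset$, take $\ell_h=0$.

A round that starts in $Y$ starts in a node of $K$ on the chosen side, and visits only the footprint of that node. If it ends in an $E$-class, this class lies in that node. It is then a link of $K$, since $K$ has no stub. So, with probability at least $1/2$, every round ends in $Y$. Call this event $\mathcal E$. On $\mathcal E$, the rounds visit only states of $W$.

Next, suppose a round starts in a state of $Y$ that lies in a node $C$ of $K$. Take any $x$ in the footprint of $C$ and any link contained in $C$. Since $C$ is strongly connected, some path of at most $2|Z|$ blocks visits $x$ and ends in that link. The first phase follows this path with probability at least some $\gamma>0$ that does not depend on $h$, and the second phase stays in the link.

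As $K$ is connected, from every state of $Y$ each $x\in W$ is visited within $v$ rounds with probability at least $\gamma^{v}$. By Lévy's conditional Borel–Cantelli lemma, almost surely on $\mathcal E$ every state of $W$ is visited infinitely often. So the run is rejecting with positive probability.

But the word almost surely contains both $e$ and $\bar e$ infinitely often, and so belongs to $L_n$. By Fubini's theorem the run is almost surely accepting. This contradiction proves (1).

*Step 3: induction.* Let $\lambda(E)$ be the number of linear orders on $\{1,\dots,n\}$ that extend $E$. We show $c(E)\ge\lambda(E)$ by induction on $\lambda(E)$. This is clear if $\lambda(E)=1$. Otherwise two extensions disagree on some pair $i,j$. The corresponding sets $E_0$ and $E_1$ are acyclic and split the extensions of $E$ into two non-empty parts. By (1),
$$c(E)\ge\lambda(E_0)+\lambda(E_1)=\lambda(E).$$
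Hence $|Z|=c(\emptyset)\ge n!$. ∎

### 5.2 Automata Steered without Observation

In Example 1 the sampler fails because it does not wait long enough. We now let the controller supply the time scale. This generalises the postponed guess of De Giacomo et al. [2025] to arbitrary NBAs.

A *guided automaton* is a deterministic parity automaton $\mathcal G$ over $\Sigma\times\Gamma$, where $\Gamma$ is a finite set of *commands*. In the product $\mathcal M\times\mathcal G$, an action consists of an action of $\mathcal M$ and a command. The automaton reads the current label together with the command, and its state is hidden.

We use the classical breakpoint construction for an NBA $(Q,\iota,\delta,F)$. On a letter $a$, a pair $(S,B)$ with $B\subseteq S$ yields $S'=\delta(S,a)$ and $B'=\delta(B,a)\cup(S'\cap F)$. If $B'=S'\neq\emptyset$, the step is a *breakpoint* and the next pair is $(S',\emptyset)$. Otherwise the next pair is $(S',B')$.

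A pair with $S\subseteq R_t$ is *good at $t$* for $w$ if reading $w$ from position $t$ produces infinitely many breakpoints. Two facts underlie the construction of Courcoubetis and Yannakakis [1995], and we include their proofs in the appendix.

- (B1) If some pair is good at some time, then $w$ is accepted.
- (B2) If $w$ is accepted, then at all sufficiently large times some pair $(S,\emptyset)$ is good.

The automaton $\mathcal G$ stores sets $B\subseteq S\subseteq R$ and a flag, initially $B=S=\emptyset$, $R=\{\iota\}$ and the flag unset. Its commands are $\mathsf{wait}$ and the subsets of $Q$. A step has three parts.

1. On a command $X\subseteq Q$, clear the flag if it is set. If it is not set, *restart* with $(S,B)=(X\cap R,\emptyset)$. On $\mathsf{wait}$, do nothing.
2. Read the letter, updating $R$ and $(S,B)$. Set the flag if the step is a breakpoint.
3. Record priority $3$ after a restart, otherwise $2$ after a breakpoint, and otherwise $1$.

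**Theorem 10.** *For an $n$-state NBA with language $L$, the automaton $\mathcal G$ has $O(4^n)$ states and the following properties.*

1. *If $\mathcal G$ accepts $w$ with some sequence of commands, then $w\in L$.*
2. *For every probability measure $\mu$ on $\Sigma^\omega$, there is a single sequence of commands with which $\mathcal G$ accepts $\mu$-almost all $w\in L$.*

*Consequently, for every POMDP $\mathcal M$ and unrestricted strategies, the supremum probability of $L$ in $\mathcal M$ equals that of acceptance in $\mathcal M\times\mathcal G$. One is attained if and only if the other is.*

*Proof.* An accepting run has finitely many restarts and infinitely many breakpoints, so item 1 follows from (B1).

For item 2, choose times $0=t_0<t_1<\cdots$ as follows. Call $w$ *slow at $j$* if some pair that is good at $t_j$ produces no breakpoint on $w[t_j..t_{j+1})$. There are finitely many pairs, so we can choose $t_{j+1}$ such that the words slow at $j$ have measure at most $2^{-j}$. By the Borel–Cantelli lemma, almost every word is slow at only finitely many $j$. Fix such a word $w\in L$.

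Issue independent uniform commands $X_j\subseteq Q$ at the times $t_j$, and $\mathsf{wait}$ at all other times. Let $j$ be large. If the pair held after the command at $t_j$ is good, then the flag is set before $t_{j+1}$. So there is no restart at $t_{j+1}$ and the pair is still good. By induction there is never another restart.

Whether a restart occurs at $t_j$ does not depend on $X_j$. By (B2), each late restart therefore selects a good pair with conditional probability at least $2^{-n}$. Thus there are almost surely finitely many restarts. In that case a breakpoint occurs between any two late times $t_j$ and $t_{j+1}$, and $\mathcal G$ accepts. By Fubini's theorem, some fixed sequence $(X_j)$ works for almost all $w\in L$.

Finally, given a strategy for $\mathcal M$, apply item 2 to its distribution of traces and issue the resulting commands alongside its actions. The probability of acceptance is then the probability of $L$. Conversely, a strategy for the product gives a strategy for $\mathcal M$ that keeps the commands private. By item 1, it satisfies $L$ with at least the probability of acceptance. ∎

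## 6 Conclusion

On the traces of finite probabilistic systems, coin flips can replace the determinisation of Büchi automata. The cost falls from $2^{\Theta(n\log n)}$ to $2^{\Theta(n)}$ states. For LTL it falls to the number of residuals times a single exponential, which saves one exponential in the qualitative finite-memory analysis of POMDPs with prefix-independent objectives. On arbitrary words the factorial cost remains, unless the controller supplies suitably spaced commands.

Theorem 2 requires the state of the sampler to be hidden from the controller, so we claim no speed-up for fully observable MDPs. Theorem 9 concerns automata that err with probability zero. We leave open whether it extends to bounded error or to Emerson–Lei acceptance.

## Appendices

### Proof for Lemma 1

After dropping a prefix, we may assume that $w$ is recurrent. Let $\delta$ be the transition function of the leader. Choose $h$ such that $X=\delta(D,w[0..h))$ has minimal size. Then every word $w[h..h+t)$ acts injectively on $X$.

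Call $t>0$ an *$\ell$-return* if $w[t..t+h+\ell)=w[0..h+\ell)$. Returns exist for every $\ell$, by recurrence. For a return $t$, the word $w[0..h+t)$ ends with $w[0..h)$. Hence $w[h..h+t)$ maps $X$ into $X$, and so induces a permutation $\pi_t$ of $X$. If $t$ is an $\ell$-return and $t'$ is an $(\ell+t)$-return, then $t+t'$ is an $\ell$-return and $\pi_{t+t'}=\pi_t\circ\pi_{t'}$.

Fix $\ell$, and choose $t_1,t_2,\dots$ such that $t_j$ is an $(\ell+t_1+\dots+t_{j-1})$-return. For $i\le j$, the sum $t_i+\dots+t_j$ is an $\ell$-return with permutation $\pi_{t_i}\circ\dots\circ\pi_{t_j}$. Two of the products $\pi_{t_1}\circ\dots\circ\pi_{t_j}$ coincide, so some $\ell$-return $t$ has $\pi_t=\mathrm{id}$.

Since $d_h\in X$, we get $d_{h+t}=d_h$, and therefore $\hat w[h+t..h+t+\ell)=\hat w[h..h+\ell)$. As $\ell$ was arbitrary, the suffix of $\hat w$ from $h$ is recurrent. ∎

### Proof for Proposition 6

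In the usual product of an MDP and a nondeterministic automaton, the controller at $(s,q)$ selects a successor $q'$ of $q$ on $\mathrm{lab}(s)$ before the MDP moves. The automaton is GFM if, for every finite MDP, the optimal probability of acceptance in this product equals the optimal probability of its language.

Use propositions $p_1,\dots,p_n,\mathsf{beg},\mathsf{end}$, and let
$$\chi_n=\mathsf{FG}\Big(\mathsf{beg}\to\mathsf X\Big(\neg\mathsf{end}\ \mathsf U\ \big(\neg\mathsf{end}\wedge\textstyle\bigwedge_i\big(p_i\leftrightarrow(\neg\mathsf{end}\ \mathsf U\ (\mathsf{end}\wedge p_i))\big)\big)\Big)\Big).$$
A *query* is a word $\{\mathsf{beg}\}\,x_1\cdots x_l\,(y\cup\{\mathsf{end}\})$ with $x_j,y\subseteq\{p_1,\dots,p_n\}$. It is *valid* if $y$ is one of the $x_j$. A sequence of queries satisfies $\chi_n$ exactly when almost all of them are valid.

Consider the strongly connected Markov chain that repeats the following. It emits $\{\mathsf{beg}\}$, draws a non-empty set $Y$ of valuations of $p_1,\dots,p_n$, and lists $Y$, ending in a state $m_Y$. It then draws $y\in Y$ and emits $y\cup\{\mathsf{end}\}$ in a state $e_{Y,y}$. All its traces satisfy $\chi_n$.

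Its product with a GFM automaton therefore has a reachable end component $C$ whose set of states satisfies the parity condition [Baier and Katoen, 2008]. Every state of the chain occurs in $C$. For each $Y$, fix an action $q_Y$ of $C$ at a state over $m_Y$. Then $(e_{Y,y},q_Y)$ is in $C$ for all $y\in Y$.

Suppose that $q_Y=q_{Y'}$ and $y\in Y\setminus Y'$. Take a path in $C$ that starts in $(e_{Y,y},q_Y)$, visits all states of $C$, and ends by taking the chosen action $q_{Y'}$ at the state over $m_{Y'}$. It projects to a reachable accepting cycle of the automaton through $q_Y$. The label of this cycle begins with $y\cup\{\mathsf{end}\}$ and ends with $\{\mathsf{beg}\}$ followed by the list of $Y'$.

Repeating the cycle gives an accepted word with infinitely many invalid queries, a contradiction. So the $2^{2^n}-1$ states $q_Y$ are distinct. ∎

### Proof of Hardness in Theorem 8

An LTLf formula $\phi$ is *realisable* if the agent can force, against every environment, a non-empty prefix that satisfies $\phi$. Deciding this is 2EXPTIME-complete [De Giacomo and Vardi, 2015]. If $\phi$ is not realisable, the environment has a finite-memory strategy that avoids all such prefixes, obtained from the safety game on the DFA of $\phi$.

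List the propositions $v_1,\dots,v_k$ in the order in which the players set them. We build an MDP with states $(i,x)$, for $1\le i\le k+1$ and $x\in\{0,1\}$, that starts in $(k+1,1)$ and cycles through the values of $i$. On entering position $i$, the controller chooses $x$ if $i\le k$ and $v_i$ belongs to the environment. Otherwise a fair coin chooses $x$.

Proposition $b$ holds when $x=1$, and proposition $f$ holds when $i=1$. One cycle encodes one step of the game followed by a *stop bit*. Put $\mathsf{stop}=\mathsf X^kb$. A *round* is a maximal sequence of consecutive steps in which only the last has its stop bit set.

Translate $\phi$ by commuting with the Boolean connectives and setting
$$v_i'=\mathsf X^{i-1}b,\qquad(\mathsf X\alpha)'=\neg\mathsf{stop}\wedge\mathsf X^{k+1}\alpha',\qquad(\alpha\mathsf U\beta)'=\big(f\to(\alpha'\wedge\neg\mathsf{stop})\big)\,\mathsf U\,(f\wedge\beta').$$
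By induction on the formula, $\phi'$ holds at the start of a round exactly when the round satisfies $\phi$. Stops almost surely occur infinitely often, and on such traces
$$\theta=\mathsf{FG}\big((f\wedge\mathsf{stop})\to\mathsf X^{k+1}\neg\phi'\big)$$
says that almost all rounds violate $\phi$. The MDP and $\theta$ have polynomial size.

If $\phi$ is not realisable, the controller plays the environment's strategy afresh in every round. This uses finite memory and satisfies $\theta$ almost surely.

Conversely, suppose a finite-memory strategy satisfies $\theta$ with positive probability. Then the induced chain has a BSCC in which every round violates $\phi$, because every finite path of a BSCC almost surely recurs. The environment can simulate the strategy from a state of this BSCC at which a stop bit has just been set. It makes any choices of positive probability, uses the agent's moves as the outcomes of the coins, and takes all further stop bits to be $0$. Every non-empty prefix of the resulting play could have been closed by a stop, and so violates $\phi$. Hence $\phi$ is not realisable.

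Since 2EXPTIME is closed under complement, both the almost-sure and the positive problem are 2EXPTIME-hard. ∎

### Proofs for (B1) and (B2)

*(B1).* Every vertex held in $S$ at a breakpoint is reachable, along a path that visits $F$, from a vertex held at the previous breakpoint. If there are infinitely many breakpoints, König's lemma gives an infinite path of the run DAG that visits $F$ infinitely often.

*(B2).* Let $\rho$ be an accepting run, and put $S^s_t=\delta(\{\rho_s\},w[s..t))$ for $s\le t$. These sets are non-empty, and $S^{s'}_t\subseteq S^s_t$ for $s\le s'\le t$. If equality holds at some $t$, it holds at all later times. A strictly decreasing chain of non-empty subsets of $Q$ has at most $n$ members. So there is an $s$ such that, for every $s'\ge s$, we have $S^{s'}_t=S^s_t$ for all large $t$.

Start from $(S^s_{t_0},\emptyset)$ at any time $t_0\ge s$, and suppose that there is no breakpoint after some time $t_1\ge t_0$. Choose $s'>t_1$ with $\rho_{s'}\in F$. Then $\rho_{s'}$ is in $B$ at time $s'$, so $B$ contains $S^{s'}_t$ at every time $t\ge s'$. For large $t$ this set equals $S^s_t$, which forces a breakpoint. Hence $(S^s_{t_0},\emptyset)$ is good at $t_0$. ∎
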